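# Multi-user Cooperative Obfuscation: Short Proofs and Corrections of the Privacy Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In location-based services, users can share a cache of answers and misreport their positions. Hong and Duan proposed a binary obfuscation scheme for users distributed uniformly on an interval. Their main guarantee is that it is asymptotically optimal and attains 3/5 of the optimal privacy gain. We derive asymptotic optimality from a short packing argument, with rate $O(1/N)$ for $N$ users whose service flexibilities are bounded away from zero. We prove the ratio 3/5 throughout the range that their proof treats, namely the second user with flexibility at most 1/11, using their closed-form strategy. For arbitrary users and caches, we show that the ratio 3/5 is false against an optimal adversary. We also determine exactly when querying beats hiding on a given cache.

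**Index Terms.** Location privacy, cooperative caching, Bayesian inference attack, packing argument.

## 1 Introduction

A location-based service (LBS) learns about its users from their queries. Shokri et al. [2] model the defence as a game in which a user maximizes the error of the best inference attack. A user may also send dummy locations [4], or stay silent when peers already hold the answer [3].

Hong and Duan [1] combine this game with a shared cache. They propose a binary scheme in which each user moves his report a fixed distance to the left or right. Their paper has no numbered theorem. We take as its main theorem the performance guarantee for this scheme (Lemma 3 and Propositions 5 and 6), for which we know no later proof.

Their proof of asymptotic optimality follows the growth and merging of covered intervals. Their proof of the ratio rests on an optimization with four ranges, the first of which has thirteen subcases.

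**Question 1.** Can the guarantee be proved without tracking intervals or optimizing the obfuscation distance?

The proof of the ratio also needs repair. Appendix I of [1] bounds the second user's gain below by a positive constant, whereas that gain tends to zero with his flexibility.

**Question 2.** In what generality is the guarantee true?

Our results are as follows.

- *Asymptotic optimum.* With uniform locations on $[0,1]$, a user who is not fully covered has a good chance of reporting far from all earlier reports. This can happen only boundedly often. We obtain the limit claimed in [1], with an explicit rate when flexibilities are bounded away from zero.
- *Approximation ratio.* We prove 3/5 for the second user with flexibility at most 1/11, whatever the first report was. The first user, and any user with flexibility at least 1/5, can attain it too.
- *Limits of the guarantee.* Proposition 6 of [1] is printed without restrictions, but some caches force the ratio down to $1/2+o(1)$. Proposition 5 also asserts that average privacy increases with $N$. This fails for unequal flexibilities, and we prove it only for large $N$ and a common flexibility below 1/2.
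- *Querying versus hiding.* For a given cache, on a convex region with a prior density, we give a corrected form of Lemma 1 of [1].

The tools are standard. Reflection is handled by the method of images. Counting well-separated samples is familiar from nearest-neighbor analysis [6]. Bounding privacy by letting the adversary guess the report appears in [5]. No result of [1] is used.

Section 2 gives the model, and Section 3 treats hiding. Sections 4 and 5, which do not depend on Section 3, describe and evaluate the binary scheme. Section 6 concludes. The proofs are in the appendices.

## 2 System Model and Problem Formulation

Users arrive in sequence, with independent locations in a region $\mathcal M$. User $i$ has location $X_i$ and flexibility $Q_i>0$, and his report $Y_i$ is added to a public cache. His covered and uncovered sets are

$$C_i=\{x\in\mathcal M:\ |x-Y_j|\le Q_i\text{ for some }j<i\},\qquad U_i=\mathcal M\setminus C_i .$$

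A covered user may report any point of $\mathcal M$. An uncovered user must report within $Q_i$ of $X_i$. When discussing one user, we condition on the cache and drop the index.

The adversary knows the cache and the user's randomized strategy. The user's *privacy gain* is

$$\pi=\inf_g\mathbb E\,|X-g(Y)|,$$

where $g$ ranges over all guessing rules. Let $\pi^{opt}$ be the supremum of $\pi$ over feasible strategies. This is Problem (8) of [1]. A constant guess shows that $\pi^{opt}\le\pi^{max}:=\min_z\mathbb E|X-z|$.

For the uniform prior on $[0,1]$, write $|A|$ for the length of a set $A$. The guesses $1/2$ and $Y$ give

$$\pi^{opt}\le\min\{1/4,\ Q+|C|\}.\tag{1}$$

## 3 Querying or Hiding against the Inference Attack

In a *hiding* strategy a covered user sends nothing, and the adversary observes the silence. Let $\pi^{hide}$ be the best gain of such a strategy.

**Proposition 1.** *Let $\mathcal M$ be a compact convex region of the line or plane, and let $X$ have a density. For every cache, $\pi^{opt}\ge\pi^{hide}$. Equality holds exactly when $\Pr(X\in C)=0$ or $\pi^{hide}=\pi^{max}$.*

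The idea is that a covered user can imitate an uncovered one. As in Appendix B of [1], both strategies face the same cache. We do not compare the different caches that they generate over time.

The second equality case is wider than [1] allows. Take the uniform prior on $[0,1]$, the cache $\{0,1\}$ and $Q=0.3$. If all uncovered users report $1/2$, hiding already attains $1/4$.

## 4 Binary Obfuscated Query Scheme

In Sections 4 and 5, locations are uniform on $[0,1]$. The map $\varphi(t)=\operatorname{dist}(t,2\mathbb Z)$ folds the line onto this interval.

**Definition 1** (the scheme of [1]). Put $r^{out}=\min(Q,1/2)$, and choose $r^{in}\in[0,1]$ as a function of $Q$ and the cache. With an independent fair sign $\sigma$, let

$$Y^{in}=\varphi(X+\sigma r^{in}),\qquad Y^{out}=\varphi(X+\sigma r^{out}).$$

The user reports $Y^{in}$ if $X\in C$, and $Y^{out}$ otherwise.

The scheme is feasible because $\varphi$ is 1-Lipschitz and fixes $[0,1]$. The *candidates* for a report $y$ are those of the points $\varphi(y\pm r^{in})$ that lie in $C$ and those of the points $\varphi(y\pm r^{out})$ that lie in $U$. Let $S(y)$ list them with multiplicity.

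**Lemma 1.** *Both $Y^{in}$ and $Y^{out}$ are uniform on $[0,1]$, and for bounded measurable $f$,*

$$\mathbb E f(X,Y)=\frac12\int_0^1\sum_{x\in S(y)}f(x,y)\,dy.\tag{2}$$

*If every location uses the same distance $r$, then $\pi=r(1-r)$.*

By (2), an optimal guess is a median of $S(y)$. Lemma 2 of [1] uses the mean instead. We call the expected error of that guess the *score*. It is at least the gain, and Algorithm 1 of [1] maximizes it over $r^{in}$. Like [1], we treat that maximization as exact.

When $U=\emptyset$ there are two candidates, so gain and score both equal $r^{in}(1-r^{in})$. Maximizing either one therefore gives

$$r^{in}=1/2\quad\text{whenever }U=\emptyset.\tag{3}$$

For the second user, [1] assumes $Q_2<1/11$ and prescribes the closed form

$$r_2^{in}=1-\max\{Q_2,\ \min(Y_1,1-Y_1)\}.\tag{4}$$

## 5 Evaluation of the Binary Query

Write $\bar\pi_N=\frac1N\sum_{i\le N}\mathbb E\pi_i$ for the average gain under the binary scheme.

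**Theorem 1.** *Let the locations be independent and uniform on $[0,1]$.*

*(a) Suppose the distances satisfy (3), as those of Algorithm 1 do. For every $q\in(0,1]$,*

$$\Big|\bar\pi_N-\frac14\Big|\le\frac{4}{q^2N}+\frac{\#\{i\le N:Q_i<q\}}{4N}.\tag{5}$$

*The same bound holds for the average score. The scheme is thus asymptotically optimal if $\inf_iQ_i>0$. The same is true if the $Q_i$ are positive, i.i.d. and independent of the locations and signs.*

*(b) The scheme attains $\pi_i\ge\frac35\pi_i^{opt}$ for every cache in each of these cases:*

- *$i=1$;*
- *$i=2$ and $Q_2\le1/11$, with the distance (4);*
- *$Q_i\ge1/5$, with $r^{in}=r^{out}$.*

*In these cases the bound therefore also holds for the best binary gain, and for the score that Algorithm 1 attains.*

### 5.1 Asymptotic Optimum

Part (a) follows from one counting statement.

**Lemma 2.** *Let $q\in(0,1]$. For any choice of the distances $r^{in}$, the expected number of users with $Q_i\ge q$ and $U_i\ne\emptyset$ is at most $16/q^2$.*

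In particular, if $\inf_iQ_i>0$, then almost surely all users from some index $N'$ onward are fully covered. This is Lemma 3 of [1]. In general the index must be random (Appendix E).

### 5.2 Approximation Ratio for Finitely Many Users

Part (b) needs only one explicit attack and one estimate of the gain. It does not need the optimality of (4), asserted in Proposition 3 of [1], which fails against the optimal attack (Appendix E). Some restriction in part (b) is necessary.

**Proposition 2.** *For each $n\ge32$ there are a flexibility and a cache of $n$ reports for which every $r^{in}$ gives*

$$\frac{\pi}{\pi^{opt}}\le\frac{2n+9}{4n-6}<\frac35 .$$

## 6 Conclusion

For uniform locations on an interval, reflection and packing give the asymptotic guarantee of [1]. A direct estimate gives the ratio 3/5 in the range treated there, and the ratio fails for general caches.

We have not decided whether 3/5 holds on average over users, for the score on general caches, or for the second user with $1/11<Q_2<1/5$. Part (b) also does not bound the true gain at a distance chosen to maximize the score.

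## Appendix A: Proof of Proposition 1

Let $p=\Pr(X\in C)$. If $p=0$, the two problems coincide. If $p=1$, both values are $\pi^{max}$. Assume $0<p<1$.

An optimal hiding strategy exists. Indeed, the feasible joint laws of an uncovered location and its report form a weakly compact set. The gain is upper semicontinuous there, since continuous guessing rules suffice in its infimum.

Under this strategy, let $\nu$ be the law of an uncovered user's report, and put

$$L_y(z)=(1-p)\,\mathbb E\big[|X-z|\ \big|\ X\in U,\,Y=y\big],\qquad K(z)=\mathbb E\big[|X-z|\mathbf 1_C(X)\big].$$

If covered users draw their reports from $\nu$, the gain becomes

$$\pi_0=\int\min(L_y+K)\,d\nu\ \ge\ \int\min L_y\,d\nu+\min K=\pi^{hide}.$$

Since $\pi^{opt}\le\pi^{max}$, it remains to improve on $\pi_0$ when $\pi_0=\pi^{hide}<\pi^{max}$.

In that case $Z_y=\arg\min(L_y+K)$ lies in $\arg\min K$ for almost every $y$. No point lies in almost every $Z_y$, because a constant guess would then be optimal and give $\pi_0=\pi^{max}$. So $K$ has more than one minimizer.

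In the plane this is impossible. The function $z\mapsto|x-z|$ is strictly convex along any line missing $x$, and lines have probability zero, so $K$ is strictly convex.

On the line, $\arg\min K$ is an interval with covered mass $p/2$ on each side. Write $Z_y=[\alpha_y,\beta_y]$. As there is no common point, some $t$ satisfies $\operatorname{ess\,inf}\beta_y<t<\operatorname{ess\,sup}\alpha_y$. Choose $h$ with $|h|\le1$ and $\int h\,d\nu=0$ that is positive where $\beta_y<t$, negative where $\alpha_y>t$, and zero elsewhere.

For $0<\varepsilon<1$, let a covered user at $x$ draw from $(1+\varepsilon h(y)\operatorname{sgn}(x-t))\,\nu(dy)$. The gain is then $\int\min(L_y+K+\varepsilon h(y)H)\,d\nu$, where

$$H(z)=\mathbb E\big[\operatorname{sgn}(X-t)\,(|X-z|-|X-t|)\,\mathbf 1_C(X)\big].$$

On $\arg\min K$ we have $H(z)=p(t-z)$.

We use the following form of Danskin's theorem [7]. For continuous $F$ and $V$ on a compact set, $(\min(F+\varepsilon V)-\min F)/\varepsilon$ tends to $\min_{\arg\min F}V$ as $\varepsilon\downarrow0$. These quotients are bounded by $\max|V|$. By bounded convergence, the gain has right derivative

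$$p\int\min_{z\in Z_y}h(y)(t-z)\,d\nu>0$$

at $\varepsilon=0$. A small $\varepsilon$ therefore improves on $\pi_0$. ∎

## Appendix B: Proof of Lemma 1

Let $\theta$ be uniform on the circle $\mathbb R/2\mathbb Z$. Since $\varphi$ is even and $\varphi(\theta)\equiv\pm\theta$, the pair $(X,\varphi(X+\sigma r))$ has the law of $(\varphi(\theta),\varphi(\theta+\sigma r))$.

The substitution $(\theta,\sigma)\mapsto(\theta+\sigma r,-\sigma)$ preserves the law and swaps the two coordinates. This gives uniformity. Applying the swap to $f\,\mathbf 1_C(x)$ with $r^{in}$ and to $f\,\mathbf 1_U(x)$ with $r^{out}$ gives (2).

With a single distance $r$, the error at $y$ is

$$\tfrac12|\varphi(y+r)-\varphi(y-r)|=\min(y,1-y,r,1-r),$$

whose integral is $r(1-r)$. ∎

## Appendix C: Proof of Lemma 2 and Theorem 1(a)

Call a report *fresh* if it is at distance at least $q/8$ from $0$ and from all earlier reports. At most $8/q$ reports are ever fresh. It therefore suffices to show that a user with $Q\ge q$ and $U\neq\emptyset$ makes a fresh report with probability at least $q/2$, given the cache.

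The cached reports cut $(0,1)$ into gaps. Let $G$ be the union of the gaps of length at least $q$. For $x\in U$, the interval $[x-Q,x+Q]\cap(0,1)$ contains no report and has length at least $q$, so it lies in $G$. Hence $|G|\ge q$, and an uncovered user almost surely reports in $G$. A covered user reports $Y^{in}$, so

$$\Pr(Y\in G)\ge\Pr(Y^{in}\in G)=|G|.$$

The report is always one of two uniform variables, so $\Pr(Y\in A)\le2|A|$ for every measurable $A$. Remove the first and last eighth of each gap in $G$. This removes length $|G|/4$, and hence probability at most $|G|/2$. The remaining points are fresh and have probability at least $|G|/2\ge q/2$. This proves Lemma 2.

By (3), a fully covered user has gain and score $1/4$. For any other user, both lie in $[0,1/2]$ and so differ from $1/4$ by at most $1/4$. Lemma 2 now gives (5).

For i.i.d. flexibilities, the last term of (5) has mean $\Pr(Q_1<q)/4$. Let $N\to\infty$ and then $q\to0$. In either setting the limit $1/4$ is optimal by (1). ∎

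## Appendix D: Proof of Theorem 1(b)

The first user gains $r^{out}(1-r^{out})\ge\frac34\min(Q,1/4)$. A user with $Q\ge1/5$ and $r^{in}=r^{out}$ gains at least $4/25>\frac35\cdot\frac14$. By (1), this settles the first and third cases.

Now take the second user, with $11Q\le1$. By symmetry, assume $c=Y_1\le1/2$. Then

$$C=[\max(0,c-Q),\,c+Q],\qquad r^{in}=1-\max(c,Q).$$

Let $a$ be the mean of $|x-1/2|$ over $C$.

**Upper bound on the optimum.** Let the adversary guess the point of $[2Q,1-2Q]$ nearest to the report. At an uncovered $x$ the error is at most $Q+(Q-x)^++(x-1+Q)^+$. At a covered $x$ it is at most $|x-1/2|+1/2-2Q$. Integrating gives

$$\pi^{opt}\le Q+Q^2+|C|\,(a+1/2-3Q).\tag{6}$$

**Lower bound on the binary gain.** Call the uncovered candidates *decoys*. They are within $2Q$ of each other, so they lie on the same side of $C$. Let $T$ be the decoy nearest to $C$. We check below that almost every report has at least as many decoys as covered candidates. Then $T$ is a median of $S(Y)$, and $\pi=\mathbb E|X-T|$.

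In (2), two decoys at $y$ contribute $\min(y,1-y,Q)$. By the uniformity of $Y^{out}$, the points $y$ with fewer than two decoys have total length at most $2|C|$. With $\Delta=\mathbb E[\,|X-T|\mid X\in C\,]$, we obtain

$$\pi\ge Q-Q^2+|C|\,(\Delta-2Q).\tag{7}$$

Since $2Q(1-4Q)\ge|C|(1-4Q)$, the bounds (6) and (7) give $5\pi-3\pi^{opt}\ge|C|\,R$, where

$$R=5\Delta-3a-5Q-1/2 .$$

It remains to count the decoys and to show $R\ge0$. Condition on $X\in C$.

**Case 1: $c\le3Q/2$.** Here $X\le5Q/2$, the mean of $X$ is at most $3Q/2$, and $r^{in}\ge1-3Q/2$. Both points $\varphi(Y\pm Q)$ are at least $r^{in}-X-Q\ge1-5Q$, so both are decoys. Also $T-X\ge r^{in}-Q-2X$, so $\Delta\ge1-11Q/2\ge1/2$. As $a\le1/2$, we get $R\ge1/2-5Q>0$.

**Case 2: $c>3Q/2$.** Write $X=c+s$, with $s$ uniform on $[-Q,Q]$.

If $\sigma=+1$, then $Y=1-|s|$. There are two decoys, $1-Q\pm|s|$, and $T-X$ has mean $1-c-3Q/2$.

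If $\sigma=-1$, then $Y=|w|$, where $w=1-2c-s\in[-Q,1-2Q]$.

- If $w\le Q$, then $c\ge1/2-Q\ge9Q/2$. Both points $\varphi(Y\pm Q)$ are at most $2Q$, so both are decoys, at distance at least $Q$ from $C$.
- If $w>Q$, the report lies in $(Q,1-Q)$ and determines $s$, so there is only one covered candidate. At least one of $w\pm Q$ is a decoy, unless $w=c$.

The endpoints of $C$ are $c\pm Q$. In both situations, therefore, $\operatorname{dist}(T,C)\ge\operatorname{dist}(w-c,2Q\mathbb Z)$, and so

$$|X-T|\ge(Q-|s|)+\operatorname{dist}(w-c,\,2Q\mathbb Z).$$

Each term has mean $Q/2$, because $s$ is uniform on an interval of length $2Q$.

Averaging over $\sigma$ gives $2\Delta\ge1-c-Q/2$, and hence

$$R\ge2-5c/2-25Q/4-3a .$$

If $c\le1/2-Q$, then $a=1/2-c$, and $c>3Q/2$ gives $R\ge\frac12(1-11Q)$. Otherwise use $a\le1/2-c+Q/2$ and $c>1/2-Q$ to get $R\ge\frac34(1-11Q)$. Thus $R\ge0$. ∎

## Appendix E: Proof of Proposition 2 and Further Corrections

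Put $\ell=1/n$ and $Q=\ell^2$. The reports $1/3-\ell+(2j-1)Q$, for $1\le j\le n$, cover exactly $C=[1/3-\ell,1/3+\ell]$.

Against the binary scheme, let the adversary guess $Y$. The error at an uncovered location is at most $Q$. The mean error at a covered location $x$ is $\frac12\sum_\pm|\varphi(x\pm r^{in})-x|$. This is 2-Lipschitz in $x$ and equals $\min(r^{in},1/3)$ at $x=1/3$. Hence $\pi\le2\ell/3+3\ell^2$.

For comparison, let uncovered users report truthfully, and let a covered user at $x$ report $x+2/3-\ell$. With probability $4\ell$ the report lies in $[1-2\ell,1]$. It then has two equally likely sources at distance $2/3-\ell$. So $\pi^{opt}\ge2\ell(2/3-\ell)$, and dividing proves the proposition. ∎

**Monotonicity in $N$.** If $Q_1=1/2$ and $Q_2=1/100$, then $\pi_1=1/4$, while $\pi_2\le3/100$ by (1). So $\bar\pi_2<\bar\pi_1$.

For a common flexibility $Q<1/2$, assume (3) and put $d_i=1/4-\mathbb E\pi_i\ge0$. The probabilities $\Pr(U_i\ne\emptyset)$ are nonincreasing, and they are summable by Lemma 2. Hence $Nd_{N+1}\to0$. Since $d_1>0$, for all large $N$ we have $Nd_{N+1}<\sum_{i\le N}d_i$, which says that $\bar\pi_{N+1}>\bar\pi_N$.

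**The covering index is random.** Take a common $Q<1/2$, and suppose all reports so far lie in $[0,m]$ with $m<1/2$. A user in $(m+Q,1/2+Q)$ is uncovered and reports below $1/2$ if he moves left. By induction, the point $1$ stays uncovered for any given number of users with positive probability.

**The distance (4) need not be optimal.** Take $c=0$ in Appendix D. For both $r^{in}=1-Q$ and $r^{in}=1$, the optimal guess is $T$, and the uncovered users contribute the same error. The first choice gives $\Delta=1-5Q/2$, while the second gives $\Delta=1-2Q$.
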